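\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\bb}{\mathbf}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Optimal model-free forward variable selection\\ for arbitrarily correlated normal covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward selection reduces a random forest to a few interpretable covariates. Its guarantees assume that some single covariate always improves an insufficient model, which excludes pure interactions. Without that assumption, finding $s$ relevant covariates among $d$ independent ones takes of order $d^s$ statistical queries. We determine this cost, up to constant factors, for every normal design whose smallest eigenvalue is bounded away from zero. Here the relevant set is random, the response is worst case, and the queries have constant tolerance. A budget suffices if and only if an explicit counting condition on partial covariances holds. Whenever it holds, forward selection with the out-of-bag continuous ranked probability score meets the budget with $O(\log d)$ observations, without being given the covariance matrix.

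Correlation turns out to lower the cost. With $b\to\infty$ equicorrelated blocks the cost is $d+b^s$. With $r$ latent factors in general position it is $d^{\max(1,s-r)}$. For noisy measurements of a spatial field it is linear in $d$, whatever the order of the interactions.
\end{abstract}

\section{Introduction}

Random forests \cite{Breiman} and their quantile versions \cite{Meinshausen,Athey} estimate a conditional distribution without a model. A typical use is the post-processing of weather forecasts, where the covariates are numerous and strongly correlated, and where the practitioner wants to know which few of them matter.

For this purpose Velthoen, Cai and Jongbloed \cite{VCJ} proposed forward selection with the continuous ranked probability score (CRPS), estimated from out-of-bag samples. They showed that the population procedure finds the smallest optimal set under two assumptions. The covariates must be independent, and each relevant covariate must remain informative given any subset of the other relevant ones. They left correlated covariates as an open problem.

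Versions of the second assumption are common in model-free selection. The consistency theorems for FOCI \cite{AC} and its kernel version \cite{HDS} allow dependent covariates, but assume that every insufficient set gains a fixed amount from some single covariate. For linear regression such a gain follows from an eigenvalue bound \cite{DK}. In \cite{LKP} the assumption is weakened at the price of searching over groups of covariates. For independent covariates this price cannot be avoided. If the response is a noisy product of $s$ signs, no smaller set of covariates lowers the risk, and statistical query algorithms need of order $d^s$ queries. The query complexity for product designs is characterized in \cite{JMS}.

This leads to the following question. Given the correlation structure, how expensive is variable selection when nothing is assumed about the form of the response, and can forward selection attain that cost?

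It is known that the design can make learning easier. Sparse Boolean functions become tractable when samples from several biased distributions are available \cite{AM}, or when the distribution is randomly perturbed \cite{KST,CK,CMM}. A covariance spike aligned with the signal helps in single index models \cite{Ba,MH}. Conditioning on a few covariates can improve screening in generalized linear models \cite{BFV}. These results concern particular designs or models. To our knowledge the question has not been answered for general covariance matrices, or even for factor models.

In this paper we answer it for normal covariates. Call $X_j$ a partner of $X_i$ if their partial covariance is not small. Our main result, Theorem \ref{thm:main}, says that $O(Q)$ queries suffice if and only if, after conditioning on any $r<s$ linear combinations of the covariates, almost every covariate still has at least a constant times
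\[
d\,Q^{-1/(s-r)}
\]
partners. In that case $O(Q)$ random forests also suffice. The procedure is forward selection in which some randomly drawn groups compete with the single covariates. Its success rests on a dimension-free inequality: once a candidate group is correlated with every linear combination of the relevant covariates, no response can make the procedure stall. The group itself may consist entirely of noise variables, and a final pruning step removes them.

Section \ref{sec:pop} proves this inequality and determines exactly when population forward selection can stall. Section \ref{sec:forest} treats random forests. Section \ref{sec:main} proves the main theorem, and Section \ref{sec:ex} applies it to three correlation structures. Section \ref{sec:dis} discusses the scope of the results.

\section{Forward selection with correlated covariates}\label{sec:pop}

Throughout, $\bb X\sim N(0,\Sigma)$ takes values in $\RR^d$, $d\ge2$, where $\Sigma$ has unit diagonal and smallest eigenvalue at least $\kappa\in(0,1]$. We write $[d]=\{1,\ldots,d\}$. The response $Y$ lies in $[0,1]$. Any real response can be brought there by a strictly increasing map, which amounts to weighting the thresholds in the CRPS.

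Distribution functions are regarded as elements of $L^2[0,1]$. We write $|\cdot|$ for Hilbert space norms and $\|U\|^2=\EE|U|^2$. For $J\subseteq[d]$, let $F_J$ be the conditional distribution function of $Y$ given $\bb X^J$. The CRPS risk \cite{GR} is
\[
R(J)=\EE\int_0^1\big(I(Y\le z)-F_J(z)\big)^2\,\mathrm dz .
\]
For $J\subseteq J'$ we have $R(J)-R(J')=\|F_{J'}-F_J\|^2$. The response is \emph{supported on} $S$ if $Y$ and $\bb X$ are independent given $\bb X^S$. Then $R(S)=\min_JR(J)$. We always write $s=|S|$.

Let $F_S=\sum_{m\ge0}f_m$ be the Hermite (Wiener chaos) expansion, where $f_m$ has degree $m$. For a sequence $\omega_k\downarrow0$, let $\mathcal P(S,\omega)$ be the class of responses supported on $S$ with
\[
\sum_{m>k}\|f_m\|^2\le\omega_k,\qquad k\ge1 .
\]
This condition only serves to make constants uniform. If $F_S$ is an $A$-Lipschitz function of $\bb X^S$, it holds with $\omega_k=sA^2/k$. Moreover, every fixed conditional law of $Y$ given $s$ covariates satisfies it with one $\omega$ for all $d$, $\Sigma$ and $S$. To see this, approximate by Lipschitz functions in $L^2(N(0,sI))$, and note that the density of $\bb X^S$ is at most $(s/\kappa)^{s/2}$ times that of $N(0,sI)$.

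Let $H_J$ be the linear span of $\{X_j:j\in J\}$ with the covariance as inner product, and let $H=H_{[d]}$. For a subspace $V\subseteq H$, let $P_V$ be the orthogonal projection on $V$ and $E_V$ the conditional expectation given $V$. For $V=H_J$ we write $P_J$ and $E_J$. The quantity that governs forward selection is the smallest canonical correlation
\[
\theta(S,J)=\min\{|P_Ju|:u\in H_S,\ |u|=1\}.
\]
It increases with $J$, and it is positive exactly when $\rank\Sigma_{S,J}=s$.

For $h\in H$ put $D_h=\sum_j\ip{X_j}{h}\partial_j$. These operators commute and map the $m$th chaos into the $(m-1)$th. The operator $E_V$ preserves each chaos. For $f$ in the $m$th chaos we use three standard facts \cite{Janson}.
\begin{itemize}
\item[(G1)] $\|D_hf\|^2\le m|h|^2\|f\|^2$.
\item[(G2)] If $V\subseteq W$ and $e$ runs through an orthonormal basis of $W\ominus V$, then
\[
\|(E_W-E_V)f\|^2\le\sum_e\|E_WD_ef\|^2\le m\|(E_W-E_V)f\|^2 .
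\]
\item[(G3)] If $f$ is a function of $\bb X^S$, then $\|E_Jf\|\ge\theta(S,J)^m\|f\|$.
\end{itemize}
The first two follow by expanding $f$ in products of Hermite polynomials of an adapted orthonormal basis. The third holds because the $m$th chaos is the $m$th symmetric tensor power of $H$, on which $E_J$ acts as $P_J^{\otimes m}$.

\begin{thm}\label{thm:gain}
Let the response belong to $\mathcal P(S,\omega)$. Let $J,L\subseteq[d]$ satisfy $\theta(S,J\cup L)\ge\theta>0$. Let $\Gamma$ be the largest of the gains $R(J)-R(J\cup L)$ and $R(J)-R(J\cup\{j\})$, $j\in S$. Then for every $k\ge1$,
\begin{equation}\label{eq:gain}
R(J\cap S)-R(S)\le\omega_k+\frac{s^2k^2}{\kappa^2\,\theta^{4(k-1)}}\,\Gamma .
\end{equation}
\end{thm}

\begin{proof}
Let $T=S\setminus J$, which we may assume nonempty, and let $Z_j=X_j-P_JX_j$ for $j\in T$. Fix $1\le m\le k$. Write $f=f_m$ and $G_m(A)=\|(E_{J\cup A}-E_J)f_m\|^2$, so that $\sum_mG_m(A)=R(J)-R(J\cup A)$. The polynomial $f$ and all its derivatives are functions of $\bb X^S$.

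Let $e$ run through an orthonormal basis of $H_{J\cup L}\ominus H_J$. By (G3) and (G2),
\begin{equation}\label{eq:first}
\sum_e\|D_ef\|^2\le\theta^{-2(m-1)}\sum_e\|E_{J\cup L}D_ef\|^2\le m\,\theta^{-2(m-1)}G_m(L).
\end{equation}

Now let $j\in T$ and $p=D_{Z_j}f$. The vector $Z_j$ spans $H_{J\cup\{j\}}\ominus H_J$ and has norm at most one. So (G2) gives
\[
\|E_Jp\|^2\le\|E_{J\cup\{j\}}p\|^2\le m\,G_m(\{j\}).
\]
By (G2), commutativity, (G1) and \eqref{eq:first},
\[
\|(E_{J\cup L}-E_J)p\|^2\le\sum_e\|D_{Z_j}D_ef\|^2\le m(m-1)\,\theta^{-2(m-1)}G_m(L).
\]
The two left-hand sides add up to $\|E_{J\cup L}p\|^2$. A second use of (G3) yields
\begin{equation}\label{eq:second}
\|D_{Z_j}f\|^2\le\theta^{-4(k-1)}\big(k\,G_m(\{j\})+k(k-1)\,G_m(L)\big).
\end{equation}

Since $Z_j\perp H_J$, the vector $(D_{Z_j}f)_{j\in T}$ equals the matrix $\Cov(\bb X^T\mid\bb X^J)$ applied to $(\partial_if)_{i\in T}$. The eigenvalues of this matrix are at least $\kappa$. Let $e'$ run through an orthonormal basis of $H_S\ominus H_{J\cap S}$. Then (G2) and the Cauchy--Schwarz inequality give
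\[
\|f-E_{J\cap S}f\|^2\le\sum_{e'}\Big\|\sum_{i\in T}\ip{X_i}{e'}\partial_if\Big\|^2\le s\sum_{i\in T}\|\partial_if\|^2\le\frac{s}{\kappa^2}\sum_{j\in T}\|D_{Z_j}f\|^2 .
\]
Insert \eqref{eq:second} and sum over $m\le k$. This gives the second term in \eqref{eq:gain}. The degrees $m>k$ contribute at most $\omega_k$.
\end{proof}

Conversely, a direction in $H_S$ that a model does not see can be used to hide the response from that model. The next lemma does this for several directions at once.

\begin{lem}\label{lem:hide}
Let $W_1,\ldots,W_M$ be unit vectors in $H_S$. For $\sigma\in\{\pm1\}^M$ put $W_\sigma=\sum_a\sigma_aW_a$, and define
\[
g=e^{-M^2/2}\sum_\sigma\frac{\sigma_1\cdots\sigma_M}{(2\ii)^M}\exp\Big(\ii W_\sigma+\tfrac12\ip{W_\sigma}{W_\sigma}\Big).
\]
\begin{enumerate}[(a)]
\item The variable $g$ is real, $-1\le g\le1$ and $\EE g=0$. Its Hermite components of degree above $k$ have total squared norm at most $M^2/k$.
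\item $\|g\|$ is at least a positive constant that depends only on $s$ and $M$.
\item If some $W_a$ is orthogonal to $V$, then $E_Vg=0$.
\item If $g'$ is built in the same way from unit vectors $W_1',\ldots,W_M'\in H$, then $|\EE gg'|\le\min_b\sum_a|\ip{W_a}{W'_b}|$.
\end{enumerate}
\end{lem}

\begin{proof}
Extend the inner product bilinearly to the complexification of $H$. For $h$ in that space, the normal moment generating function gives
\begin{equation}\label{eq:sines}
\EE\big[g\,e^{h-\ip hh/2}\big]=e^{-M^2/2}\prod_a\sin\ip{W_a}{h}.
\end{equation}

(a) The terms for $\sigma$ and $-\sigma$ are conjugate. Each $W_\sigma$ has norm at most $M$, so $g$ is a combination of the $e^{\ii W_\sigma}$ whose coefficients have absolute sum at most one. Hence $g$ is bounded by one, and its gradient in orthonormal coordinates has length at most $M$. The components $g_m$ therefore satisfy $\sum_mm\|g_m\|^2\le M^2$. Taking $h=0$ gives $\EE g=0$.

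(b) The maximum of $\prod_a|\sin\ip{W_a}h|$ over unit vectors $h\in H_S$ is a positive continuous function of $M$ points on the unit sphere of $H_S\cong\RR^s$. By compactness it is bounded below. Now apply the Cauchy--Schwarz inequality to \eqref{eq:sines}.

(c) By \eqref{eq:sines}, $\EE[ge^{\ii v}]=0$ for all $v\in V$. Use uniqueness of Fourier transforms.

(d) Apply \eqref{eq:sines} to $g'$ with $h=\ii W_\sigma$. This gives
\[
|\EE gg'|\le e^{-M^2}\max_\sigma\prod_b|\sinh\ip{W'_b}{W_\sigma}|.
\]
Each argument $x$ satisfies $|x|\le M$, and $|\sinh x|\le\min(1,|x|)e^{|x|}$.
\end{proof}

The \emph{response defined by} $g$ is the binary response with $\PP(Y=0\mid\bb X)=(1+g)/2$ and $\PP(Y=1\mid\bb X)=(1-g)/2$. It is supported on $S$ and satisfies
\begin{equation}\label{eq:binary}
R(J)-R(S)=\tfrac14\big(\|g\|^2-\|E_Jg\|^2\big).
\end{equation}
We can now say exactly how far ahead forward selection has to look.

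\begin{thm}\label{thm:rank}
Let $S,J\subseteq[d]$ and $\ell\ge1$. The following are equivalent.
\begin{enumerate}[(i)]
\item For every response supported on $S$ with $R(J)>R(S)$, there is a set $L\subseteq[d]$ with $|L|\le\ell$ and $R(J\cup L)<R(J)$.
\item $\rank\Sigma_{S,J}\ge s-\ell$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (ii). Since $\Sigma_{S,S}$ has rank $s$, some $L\subseteq S$ with $|L|\le\ell$ has $\theta(S,J\cup L)>0$. We have $R(J\cap S)\ge R(J)>R(S)$, so \eqref{eq:gain} with large $k$ gives $\Gamma>0$.

If (ii) fails, then for every $L$ with $|L|\le\ell$ there is a unit vector $W_L\in H_S$ orthogonal to $H_{J\cup L}$. Build $g$ from these vectors. By Lemma \ref{lem:hide} and \eqref{eq:binary}, $R(J\cup L)=R(S)+\|g\|^2/4$ for all these $L$, including $L=\emptyset$. So (i) fails.
\end{proof}

\begin{rem}
For independent covariates the rank is $|J\cap S|$, the smallest value possible. If instead all minors of $\Sigma$ are nonzero, then ordinary forward selection cannot stall at an insufficient set once it holds any $s-1$ covariates, whatever the response.
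\end{rem}

\begin{rem}
The qualitative content of (G3) is the completeness of normal families, familiar from instrumental variable regression \cite{NP}. The proof of Theorem \ref{thm:gain} is unchanged if $I(Y\le\cdot)$ is replaced by any square integrable Hilbert space valued function of $Y$. It therefore also covers squared error and kernel scores.
\end{rem}

\section{Forward selection using honest forests}\label{sec:forest}

We now replace $R$ by the out-of-bag risk of a random forest.

\subsection{Intermezzo: honest trees}

Fix $\beta\in(0,1/3]$ and $\pi\in(0,1]$. The data are $n$ independent copies of $(\bb X,Y)$. A tree for the index set $J$ draws $2N$ observations without replacement, in random order. The first $N$, called the splitting points, determine a partition of $\RR^J$ by axis-aligned splits, possibly with the help of independent randomness. The split criterion is arbitrary, subject to conditions of the type used in \cite{WA,Athey}:
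\begin{itemize}
\item A node is split if and only if it contains at least $\nu$ splitting points.
\item Each child receives at least a fraction $\beta$ of the splitting points of its parent.
\item Given the splitting points and the splits at smaller depths, each $j\in J$ is the split variable of a node with probability at least $\pi/|J|$.
\end{itemize}
In each leaf the tree predicts the empirical distribution function of the responses of those of the other $N$ observations that fall in the leaf. If there are none, it predicts a fixed distribution function. For $J=\emptyset$ there is one leaf. A forest consists of $B$ trees that are independent and identically distributed given the data.

\subsection{Estimation of the risk}

Let $\hat F_i$ be the average prediction at $\bb X_i^J$ of the trees that do not use observation $i$, or a fixed distribution function if there is no such tree. As in \cite{VCJ}, the estimated risk is
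\[
\hat R(J)=\frac1n\sum_{i=1}^n\int_0^1\big(I(Y_i\le z)-\hat F_i(z)\big)^2\,\mathrm dz .
\]
It is computed at most once for each $J$. The following lemma is proved in the appendix.

\begin{lem}\label{lem:oob}
Let $K\ge1$ and $\eta>0$. There are constants $N_0$ and $c>0$, depending only on $K,\eta,\omega,\kappa,\beta,\pi$, with the following property. If $\min(\nu,N/\nu,n/N)\ge N_0$, then for every response in $\mathcal P(S,\omega)$ and every $J$ with $|J|\le K$,
\[
\PP\big(|\hat R(J)-R(J)|>\eta\big)\le3e^{-cn/N}+e^{-cB}.
\]
\end{lem}

\subsection{Stepping forward and stopping}

A \emph{dictionary} is a family $\mathcal L$ of subsets of $[d]$ that contains all singletons. Algorithm \ref{alg} adds members of the dictionary until the gain drops to a threshold, and then prunes.

\begin{algorithm}[ht]
\KwIn{dictionary $\mathcal L$, threshold $\lambda>0$, accuracy $\epsilon>0$}
\KwResult{$\hat S$}
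Set $J=\emptyset$\;
\While{$\hat R(J)-\min_{L\in\mathcal L}\hat R(J\cup L)>\lambda$}{
Replace $J$ by $J\cup L$ for a minimizing $L$\;}
Let $\hat S$ be a smallest subset of $J$ with $\hat R(\hat S)\le\hat R(J)+\epsilon/2$\;
\caption{\label{alg}Forward selection over a dictionary}
\end{algorithm}

Suppose that the members of $\mathcal L$ have at most $\ell$ elements. Since $\hat R\in[0,1]$, the algorithm takes at most $1/\lambda$ steps. It therefore fits at most $(1/\lambda+1)|\mathcal L|+2^K$ forests, each on at most $K=\ell(\lfloor1/\lambda\rfloor+1)$ covariates.

\begin{thm}\label{thm:alg}
Fix $s,\ell,\kappa,\omega,\beta,\pi$ and $\epsilon,\theta\in(0,1)$. Choose $k$ with $\omega_k\le\epsilon/8$, and let
\[
0<\lambda\le\frac{\kappa^2\theta^{4(k-1)}\epsilon}{16s^2k^2}.
\]
There are constants $N_0$ and $C$, depending only on these quantities, with the following property. Let $\mathcal L$ consist of sets of size at most $\ell$, one of which satisfies $\theta(S,L)\ge\theta$. Let $\alpha\in(0,1)$, and assume
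\[
\min(\nu,N/\nu)\ge N_0,\qquad\min(n/N,B)\ge C\log(d/\alpha).
\]
Then for every response in $\mathcal P(S,\omega)$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:success}
|\hat S|\le s\qquad\text{and}\qquad R(\hat S)\le R(S)+\epsilon .
\end{equation}
If $R([d]\setminus\{j\})>R(S)+\epsilon$ for all $j\in S$, then \eqref{eq:success} implies $\hat S=S$.
\end{thm}

\begin{proof}
Apply Lemma \ref{lem:oob} with $\eta=\lambda/2$, and take a union bound over the at most $(d+1)^K$ sets of size at most $K$. With probability at least $1-\alpha$, we have $|\hat R-R|\le\lambda/2$ on all these sets. We work on this event.

Let $J$ be the set at which the loop ends. Every member of $\mathcal L$ has true gain at most $2\lambda$, and $\theta(S,J\cup L)\ge\theta$. Theorem \ref{thm:gain} gives
\[
R(S)\le R(J)\le R(J\cap S)\le R(S)+\epsilon/4 .
\]
Hence $\hat R(J\cap S)\le\hat R(J)+\epsilon/4+\lambda\le\hat R(J)+\epsilon/2$, and so $|\hat S|\le|J\cap S|\le s$. Also $R(\hat S)\le R(J)+\epsilon/2+\lambda\le R(S)+\epsilon$. Under the last hypothesis, a set that misses an element of $S$ has risk above $R(S)+\epsilon$. Then $S\subseteq\hat S$, and equality follows from $|\hat S|\le s$.
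\end{proof}

\begin{rem}
If the trees use only the order of the values of each covariate and split at observed values, the procedure is invariant under strictly increasing transformations of the covariates. The results then need only a normal copula with continuous margins.
\end{rem}

\section{Comparison with all statistical query algorithms}\label{sec:main}

Theorem \ref{thm:alg} reduces selection to finding a small dictionary that contains a good proxy for $S$. In this section we show that a random dictionary does as well as any statistical query algorithm.

Such an algorithm \cite{Kearns} submits measurable functions $\psi:\RR^d\times[0,1]\to[-1,1]$. For each of them it receives an arbitrary number within a tolerance $\tau$ of $\EE\psi(\bb X,Y)$. It may be adaptive and randomized, it may know $\Sigma$, and each query may involve all $d$ covariates. Constant tolerance is the precision with which $O(\log d)$ observations estimate polynomially many expectations.

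We call a procedure \emph{$(\omega,\epsilon,\alpha)$-successful} if the following holds for every assignment of a response in $\mathcal P(S,\omega)$ to each $s$-element set $S$. When $S$ is drawn uniformly at random, the output satisfies \eqref{eq:success} with probability at least $1-\alpha$. Thus the support is typical, and the response is the worst one for that support.

For a subspace $V\subseteq H$, we call $j$ a \emph{$c$-partner of $i$ given $V$} if
\[
|\Cov(X_i,X_j\mid V)|=|\ip{X_i-P_VX_i}{X_j}|\ge c ,
\]
where $j=i$ is allowed. Consider a sequence of matrices $\Sigma_d$ with $d\to\infty$, and budgets $Q=Q_d\ge d$. The partner condition is the following.
\begin{itemize}
\item[(P)] For every $\delta>0$ there is $c\in(0,1]$ such that, for all large $d$, all $0\le r<s$ and all $r$-dimensional $V\subseteq H$, all but $\delta d$ of the indices have at least $c\,d\,Q^{-1/(s-r)}$ $c$-partners given $V$.
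\end{itemize}

The \emph{random dictionary} with integer parameter $t$ is built from independent uniform draws from $[d]$. Draw a list $J_0$ of $t$ indices. For each $0\le r<s$, draw a list $A_r$ of $\lceil tQ^{1/(s-r)}\rceil$ indices. The dictionary consists of the singletons and the sets
\[
J_0\cup A,\qquad A\subseteq A_r,\quad|A|\le s-r,\quad0\le r<s .
\]
It has $O(Q)$ members, each of size at most $t+s$. It uses neither $\Sigma$ nor the data.

\begin{thm}\label{thm:main}
Fix $s\ge1$ and $\kappa>0$. Let $\Sigma_d$ be any sequence of correlation matrices with smallest eigenvalue at least $\kappa$, and let $Q_d\ge d$.
\begin{enumerate}[(i)]
\item Condition \textup{(P)} holds if and only if, for every $(\omega,\epsilon,\alpha)$, some statistical query algorithm with $O(Q_d)$ queries and a tolerance independent of $d$ is $(\omega,\epsilon,\alpha)$-successful for all large $d$.
\item If \textup{(P)} holds, then for every $(\omega,\epsilon,\alpha)$ there are $t,\lambda,\nu,N$, independent of $d$, for which Algorithm \ref{alg} with the random dictionary is $(\omega,\epsilon,\alpha)$-successful for all large $d$. It uses $O(\log d)$ observations and $O(Q_d)$ forests of $O(\log d)$ trees.
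\end{enumerate}
\end{thm}

The proof rests on two propositions. The first shows that the random dictionary contains a proxy for most supports. The list $J_0$ sees those directions of $H_S$ that load on the leading principal components, and each remaining direction is seen through one partner. Splitting off large eigenvalues to make the average correlation small is a known device; compare \cite{BRS}.

\begin{prop}\label{prop:dict}
Assume \textup{(P)} and let $\alpha>0$. There are $t$ and $\theta>0$ such that, for all large $d$, the random dictionary contains a set $L$ with $\theta(S,L)\ge\theta$, with probability at least $1-\alpha$ over $S$ and the dictionary.
\end{prop}

\begin{proof}
At a cost of $s^2/d$ in probability, we may take $S=\{j_1,\ldots,j_s\}$ with independent uniform $j_i$. Let $c$ be given by (P) for $\delta=\alpha/(4s2^s)$. We choose $\gamma\in(0,1)$ and $t$ at the end.

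Let $U\subseteq H$ be spanned by the eigenvectors with eigenvalue at least $\gamma$ of the positive operator $u\mapsto d^{-1}\sum_j\ip u{X_j}X_j$. Write $X_j=p_j+z_j$ with $p_j\in U$ and $z_j\perp U$. For all $u\in H$,
\begin{equation}\label{eq:split}
\frac1d\sum_j\ip u{z_j}^2\le\gamma|u|^2,\qquad\frac1d\sum_j\ip u{X_j}^2\ge\gamma|P_Uu|^2 .
\end{equation}

\emph{Step 1: a basis of loadings.} Go through $i=1,\ldots,s$, and put $i$ in a set $I$ if $p_{j_i}$ has distance more than $c/2$ from the span of the $p_{j_b}$ with $b$ already in $I$. Let $r=|I|$, and let $V$ be the span of $\{p_{j_b}:b\in I\}$. Then $\dim V=r$. The Gram matrix of these $r$ vectors has determinant at least $(c/2)^{2s}$ and trace at most $s$. Its eigenvalues are therefore at least $(c/2)^{2s}s^{-s}$, a bound that does not involve $\gamma$.

For each fixed $I'\subsetneq\{1,\ldots,s\}$ and $i\notin I'$, the index $j_i$ is independent of the span of $\{p_{j_b}:b\in I'\}$. Apply (P) and take a union bound over $(I',i)$. Outside an event of probability $\alpha/4$, every $j_i$ with $i\notin I$ has at least $c\,d\,Q^{-1/(s-r)}$ $c$-partners given $V$. For such $i$, the vector $X_{j_i}-P_VX_{j_i}$ differs from $z_{j_i}$ by $p_{j_i}-P_Vp_{j_i}$, which has norm at most $c/2$. So each of these partners $a$ satisfies $|\ip{z_{j_i}}{z_a}|\ge c/2$.

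\emph{Step 2: partners in the lists.} For $j\in[d]$ and $0\le\rho<s$, let $a_\rho(j)$ be the first entry $a$ of $A_\rho$ with $|\ip{z_j}{z_a}|\ge c/2$, or the first entry of $A_\rho$ if there is none. If at least $c\,d\,Q^{-1/(s-\rho)}$ indices $a$ have this property, then $A_\rho$ misses them all with probability at most $e^{-ct}$. For $i'\ne i$, the index $j_{i'}$ is independent of $a_\rho(j_i)$. By \eqref{eq:split} and Markov's inequality,
\[
\PP\big(|\ip{z_{j_{i'}}}{z_{a_\rho(j_i)}}|>\gamma^{1/4}\big)\le\gamma^{1/2}.
\]
Take a union bound over $i,i',\rho$, and put $a_i=a_r(j_i)$ for $i\notin I$. Outside a further event of probability $s^2e^{-ct}+s^3\gamma^{1/2}$,
\begin{equation}\label{eq:anchors}
|\ip{z_{j_i}}{z_{a_i}}|\ge c/2,\qquad|\ip{z_{j_{i'}}}{z_{a_i}}|\le\gamma^{1/4}\qquad(i\notin I,\ i'\ne i).
\end{equation}

\emph{Step 3: the list $J_0$.} Given $j_1,\ldots,j_s$, the $s\times s$ matrices $(\Sigma_{j_ia}\Sigma_{j_{i'}a})_{i,i'}$, for $a$ in the list $J_0$, are independent with entries in $[-1,1]$. By Chebyshev's inequality, outside an event of probability $s^2/(t\gamma^4)$, their average is within $\gamma^2$ of its mean in Frobenius norm. Then every $u=\sum_ix_iX_{j_i}$ with $\sum_ix_i^2=1$ satisfies, by \eqref{eq:split},
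\begin{equation}\label{eq:seeds}
|P_{J_0}u|^2\ge\frac1t\sum_{a\in J_0}\ip u{X_a}^2\ge\gamma|P_Uu|^2-\gamma^2 .
\end{equation}

\emph{Step 4: conclusion.} The set $L=J_0\cup\{a_i:i\notin I\}$ belongs to the dictionary. Suppose that some $u$ as in Step 3 has $|P_Lu|\le\gamma$. Then $|P_Uu|\le\sqrt{2\gamma}$ by \eqref{eq:seeds}. For $i\notin I$ it follows that
\[
\Big|\sum_{i'}x_{i'}\ip{z_{j_{i'}}}{z_{a_i}}\Big|=|\ip u{X_{a_i}}-\ip{P_Uu}{X_{a_i}}|\le\gamma+\sqrt{2\gamma}.
\]
By \eqref{eq:anchors}, $x_i=O(\gamma^{1/4})$ for $i\notin I$. Here and below the implied constants depend only on $s$ and $c$. Consequently
\[
\Big|\sum_{b\in I}x_bp_{j_b}\Big|\le|P_Uu|+\sum_{i\notin I}|x_i|=O(\gamma^{1/4}).
\]
The eigenvalue bound of Step 1 now gives $x_b=O(\gamma^{1/4})$ for $b\in I$ as well. For small $\gamma$ this contradicts $\sum_ix_i^2=1$. Since $|u|\le\sqrt s$, we conclude that $\theta(S,L)\ge\gamma/\sqrt s$.

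Choose $\gamma$ this small and such that $s^3\gamma^{1/2}\le\alpha/4$. Then choose $t$ such that $s^2e^{-ct}+s^2/(t\gamma^4)\le\alpha/4$. For large $d$ the exceptional probabilities add up to at most $\alpha$.
\end{proof}

The second proposition is a lower bound, valid for every $d$ and every tolerance. It applies the usual correlation argument for statistical queries \cite{FGRVX} to the responses of Lemma \ref{lem:hide}.

\begin{prop}\label{prop:lower}
Let $\omega_k=4^s/k$. There are $\epsilon_1,c_1,C_1>0$, depending only on $s$ and $\kappa$, with the following property. Let $V\subseteq H$ have dimension $r<s$, let $\tau\in(0,1]$, and let $G$ be a set of indices that each have at most $D$ $(c_1\tau^2)$-partners given $V$. If an algorithm with $q$ queries of tolerance $\tau$ is $(\omega,\epsilon_1,\alpha)$-successful, then
\[
\alpha\ge\PP(S\subseteq G)-\frac{C_1(q+1)}{\tau^2}\Big(\frac Dd\Big)^{s-r}.
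\]
\end{prop}

\begin{proof}
For each $A\subseteq[d]$ of size $r+1$, choose a unit vector $W_A=\sum_{i\in A}w_iX_i$ orthogonal to $V$. Then
\begin{equation}\label{eq:circuit}
W_A=\sum_{i\in A}w_i(X_i-P_VX_i),\qquad\sum_{i\in A}|w_i|\le\sqrt{s/\kappa}.
\end{equation}
Let $g_S$ be built as in Lemma \ref{lem:hide} from the $M=\binom s{r+1}\le2^s$ vectors $W_A$ with $A\subseteq S$. Assign to $S$ the response defined by $g_S$. It lies in $\mathcal P(S,\omega)$, and $\|g_S\|^2\ge b_0$ for some $b_0=b_0(s)\in(0,1]$. Choose $k$ with $\omega_k\le b_0/4$, and define $\tau_1$ by $\binom{s+k}k\tau_1^2=b_0/4$. Put
\[
\epsilon_1=b_0/9,\qquad c_1=\frac{\kappa\tau_1^2}{s2^{s+1}},\qquad\tau'=\tau_1\tau .
\]

\emph{Most pairs are nearly orthogonal.} Let $S\subseteq G$. The $(c_1\tau^2)$-partners of its elements form a set of size at most $sD$. The fraction of $s$-element sets $S'$ with at least $s-r$ elements in this set is at most
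\[
\xi=2^s(sD/d)^{s-r}.
\]
Every other $S'$ contains a set $A'$ of $r+1$ non-partners. By \eqref{eq:circuit}, $|\ip{W_A}{W_{A'}}|\le c_1\tau^2s/\kappa$ for all $A\subseteq S$ of size $r+1$. Lemma \ref{lem:hide}(d) then gives $|\EE g_Sg_{S'}|\le\tau'^2/2$.

\emph{One function detects few supports.} Let $\phi$ be a function of $\bb X$ with $\|\phi\|\le1$. Say that $\phi$ detects $S\subseteq G$ if $|\EE\phi g_S|>\tau'$, and let $\mathcal D$ be the family of detected sets. With suitable signs,
\[
\tau'^2|\mathcal D|^2\le\Big\|\sum_{S\in\mathcal D}\pm g_S\Big\|^2\le\frac{\tau'^2}2|\mathcal D|^2+|\mathcal D|\,\xi\binom ds .
\]
Hence $\PP(S\in\mathcal D)\le2\xi/\tau'^2$.

\emph{The algorithm fails on the undetected supports.} Let $\EE_0$ refer to the law under which $Y$ is a fair coin independent of $\bb X$. Under the response assigned to $S$, a query $\psi$ has mean $\EE_0\psi+\EE\phi g_S$, where $\phi=(\psi(\bb X,0)-\psi(\bb X,1))/2$. Answer $\EE_0\psi$ whenever the tolerance permits, and the true mean otherwise.

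Fix the randomness of the algorithm and run it on the answers $\EE_0\psi$. This gives functions $\phi_1,\ldots,\phi_q$ and an output $\hat S$, none of which depends on $S$. If $|\hat S|\le s$, add to these functions an orthonormal basis of the polynomials of degree at most $k$ in $\bb X^{\hat S}$. The basis has at most $\binom{s+k}k$ elements.

Suppose that $S\subseteq G$ is detected by none of these functions. Then the actual run also returns $\hat S$. Either $|\hat S|>s$, or
\[
\|E_{\hat S}g_S\|^2\le\binom{s+k}k\tau'^2+\omega_k\le b_0/2 ,
\]
in which case $R(\hat S)-R(S)\ge b_0/8>\epsilon_1$ by \eqref{eq:binary}. In both cases the algorithm fails. Its failure probability is thus at least $\PP(S\subseteq G)-2\xi\big(q+\binom{s+k}k\big)/\tau'^2$. Averaging over its randomness completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) follows from Proposition \ref{prop:dict} and Theorem \ref{thm:alg}, each applied with $\alpha/2$, and with $\ell=t+s$.

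The proof of Theorem \ref{thm:alg} uses the forests only through the bound $|\hat R-R|\le\lambda/2$ on sets of size at most $K$. The appendix shows that a bounded number of queries of constant tolerance gives the same accuracy for each such set. This proves that (P) is sufficient in (i).

Suppose that (P) fails for some $\delta\in(0,1)$. Then for every $c\in(0,1]$ there are infinitely many $d$ with the following property: for some $V$ of dimension $r<s$, a set $G$ of more than $\delta d$ indices have fewer than $D=c\,d\,Q^{-1/(s-r)}$ $c$-partners each. Take $\omega$ and $\epsilon_1$ from Proposition \ref{prop:lower}, and let $\alpha=\delta^s/2$. Suppose that an algorithm with at most $CQ$ queries of tolerance $\tau\le1$ is successful for all large $d$. If $c\le c_1\tau^2$, the proposition applies to $G$. Letting $d\to\infty$ gives
\[
\delta^s/2\ge\delta^s-C_1(C+1)\,c/\tau^2 .
\]
This is false for small $c$.
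\end{proof}

\section{Blocks, factors and spatial fields}\label{sec:ex}

We say that a sequence of designs has \emph{cost} $Q_d^*$ if, for budgets $Q_d\ge d$, condition (P) holds exactly when $\liminf Q_d/Q_d^*>0$. The first design below is a high-dimensional version of the simulation design in \cite{VCJ}. The third describes a quantity such as temperature, measured with noise at many sites in a fixed region.

\begin{thm}\label{thm:ex}
\begin{enumerate}[(a)]
\item Let the covariates form $b_d\to\infty$ independent blocks of equal size, with a fixed correlation $\rho\in(0,1)$ within blocks. The cost is $d+b_d^{\,s}$.
\item Let $\Sigma_d=\Lambda\Lambda^\top+\Psi$, where $\Lambda$ has a fixed number $r_0\ge0$ of columns and the eigenvalues of $\Psi$ lie in $[\kappa,1/\kappa]$. Assume that the empirical law of the rows of $\Lambda$ converges weakly to a law $\mu$ that gives no mass to proper linear subspaces of $\RR^{r_0}$. The cost is $d^{\max(1,s-r_0)}$.
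\item Let $\Sigma_{ij}=(1-\kappa)\,\mathcal K(x_i,x_j)+\kappa I(i=j)$, where $0<\kappa<1$ and $\mathcal K$ is a continuous, strictly positive definite correlation function on a compact metric space. Assume that the empirical law of the sites $x_i$ converges weakly to a law $\mu$ without atoms. The cost is $d$, for every $s$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition (P) is preserved when $Q$ is increased or multiplied by a positive constant.

(a) Given $V=\{0\}$, each index has at most $d/b_d$ partners. So (P) forces $Q\ge(cb_d)^s$. Conversely, the largest eigenvalue of $\Sigma_d$ is at most $d/b_d$. Hence $\sum_i|P_VX_i|^2\le sd/b_d$ whenever $\dim V<s$, and all but $o(d)$ indices satisfy $|P_VX_i|\le\rho/2$. For these, all $d/b_d$ members of their block are $(\rho/2)$-partners given $V$. This proves (P) for $Q\ge b_d^{\,s}$.

For (b) and (c) we use the following observation. Let $v_i\in\RR^d$ be the $i$th row of $\Sigma_d$ divided by $\sqrt d$, and fix $r<s$. Suppose that the Gram determinant of $r+1$ independently and uniformly chosen $v_i$ converges in law to an almost surely positive variable. Then the requirement in (P) holds for this $r$ and every budget.

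Indeed, let $\dim V=r$, and suppose that $i$ has fewer than $cd$ $c$-partners given $V$. Then $v_i$ is within $\sqrt{2c}$ of $d^{-1/2}(\ip{P_VX_i}{X_j})_j$, and the latter vectors lie in a space of dimension $r$. Any $r+1$ such $v_i$ therefore have a Gram matrix with an eigenvalue at most $2cs$, and with determinant at most $2cs^s$. If there were more than $\delta d$ such indices, the random determinant would be this small with probability at least $\delta^s$. For small $c$ and large $d$ this is impossible.

(c) The Gram matrix converges in law to that of the functions $(1-\kappa)\mathcal K(y_a,\cdot)$ in $L^2(\mu)$, where $y_0,\ldots,y_r$ are independent with law $\mu$. Almost surely these points are distinct and lie in the support of $\mu$. A linear relation between the functions holds on that support by continuity, and hence at the points $y_a$. It is trivial by strict positive definiteness. So the observation applies for every $r$.

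(b) We have $v_i^\top v_{i'}=\Lambda_i^\top(\Lambda^\top\Lambda/d)\Lambda_{i'}+O(d^{-1/2})$, where the $\Lambda_i$ are the rows of $\Lambda$. The matrix $\Lambda^\top\Lambda/d$ has a positive definite limit, and up to $r_0$ draws from $\mu$ are almost surely linearly independent. So the observation covers all $r<r_0$, which settles the case $s\le r_0$.

Now let $r_0\le r<s$ and $Q\ge d^{s-r_0}$. Then $dQ^{-1/(s-r)}\le1$, so one partner is enough. By \eqref{eq:circuit}, among any $r+1$ indices there is one with $|X_i-P_VX_i|^2\ge\kappa/s$. So all but $r$ indices are their own $(\kappa/s)$-partners, and (P) holds.

Conversely, let $V$ be spanned by the first $r_0$ principal components. By Weyl's inequality, $\Cov(\bb X\mid V)$ has operator norm at most $1/\kappa$. Each index therefore has at most $(\kappa c)^{-2}$ $c$-partners given $V$. So (P) forces $Q\ge(\kappa^2c^3d)^{s-r_0}$.
\end{proof}

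\begin{rem}
The case $r_0=0$ contains every design with bounded spectrum, such as a stationary autoregression. Such correlation leaves the cost at $d^s$. Each latent factor then removes one power of $d$, until the cost is linear. For $s>r_0$ the lower bound persists at small tolerances: Proposition \ref{prop:lower} with $G=[d]$ and $\alpha=1/2$ gives $q+1\ge c'\tau^{2+4(s-r_0)}d^{s-r_0}$, where $c'>0$ depends only on $s$ and $\kappa$.
\end{rem}

\section{Summary and discussion}\label{sec:dis}

We have determined the cost of model-free variable selection for normal covariates with arbitrary correlation, subject only to a lower bound on the smallest eigenvalue. The cost can be read off from the partial covariances. It is attained by forward selection with out-of-bag CRPS, once random groups of covariates are admitted as candidates. Neither independence nor an assumption that excludes pure interactions is needed. The independent design, in which the procedure was first analysed, is among the most expensive of all.

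The results have several limits. The optimality statement concerns statistical query algorithms, fixed $s$ and typical supports, although Theorems \ref{thm:gain}, \ref{thm:rank} and \ref{thm:alg} apply to each individual support. The constants are free of $d$ but large, and they are not meant as tuning advice. Our procedure stops by a threshold and uses small subsamples and large leaves, so we make no claim about the binomial test or the default forest settings of \cite{VCJ}.

Two directions remain open. One is to find the right dependence on $s$ and $\epsilon$. The other is to go beyond normal copulas, where partial covariances no longer describe what one group of covariates reveals about another.

\appendix
\section{Risk calculations}

Here we prove Lemma \ref{lem:oob} and its counterpart for statistical queries. Fix $J$ with $|J|\le K$ and a number $\zeta\in(0,1)$. Constants depend only on $K,\zeta,\omega,\kappa,\beta,\pi$. Distribution functions, and differences of two of them, have norm at most one in $L^2[0,1]$.

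\paragraph{Approximation on a grid.}
Choose $k$ with $\omega_k\le\zeta^2$, and let $p=\sum_{m\le k}E_Jf_m$. This is a polynomial of degree at most $k$ in $\bb X^J$, with $\|p\|\le1$ and $\|F_J-p\|\le\zeta$. The density of $\bb X^J$ is bounded below by a constant on $[-1,1]^J$. By equivalence of norms on polynomials, the coefficients of $p$ are bounded by a constant. Hence $p$ has a bounded Lipschitz constant on the cube $[-\sqrt K/\zeta,\sqrt K/\zeta]^J$, whose complement has probability at most $\zeta^2$.

Divide the cube by a constant number $n_0$ of axis-parallel hyperplanes, including its faces, so that $p$ varies by at most $\zeta$ on each cell inside the cube. Take a value of $p$ on each such cell, and zero outside the cube. The resulting function is within $3\zeta$ of $F_J$. So the conditional expectation $\tilde F$ of $F_J$ given the grid cell satisfies
\begin{equation}\label{eq:grid}
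\|F_J-\tilde F\|\le3\zeta .
\end{equation}

\paragraph{Statistical queries.}
By \eqref{eq:grid}, $R(J)$ is within $9\zeta^2$ of
\[
\EE(1-Y)-\sum_A\int_0^1\frac{\PP(\bb X^J\in A,\ Y\le z)^2}{\PP(\bb X^J\in A)}\,\mathrm dz ,
\]
where $A$ runs through the grid cells. The sum of the integrands increases in $z$ and lies in $[0,1]$, so a Riemann sum with mesh $\zeta$ has error at most $\zeta$. The map $(x,y)\mapsto x^2/y$, with $0/0=0$, is Lipschitz on $\{0\le x\le y\}$, and answers to queries can be projected on this set. A constant number of queries of constant tolerance therefore determines $R(J)$ within $11\zeta$. The estimate can be truncated to $[0,1]$.

\paragraph{One tree.}
Let $\mathcal T$ be the prediction of one tree at an independent copy of $\bb X^J$. We show that $\|\mathcal T-F_J\|\le5\zeta$ if $N_0$ is large. For $J=\emptyset$ the squared error is at most $1/N$, so let $J\ne\emptyset$.

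Given the partition, let $\bar F$ be the conditional distribution function of $Y$ given the leaf. There are at most $N/(\beta\nu)$ leaves. The number $N_A$ of estimation points in a leaf $A$ is binomial with parameters $N$ and $\PP(A)$. Conditionally on the partition,
\[
\|\mathcal T-\bar F\|^2\le\sum_A\PP(A)\,\EE\frac2{N_A+1}\le\sum_A\frac2{N+1}\le\frac2{\beta\nu}.
\]

For the bias we count the nodes that meet the grid, as is done for median trees in \cite[Ch.~20]{DGL}. Fix a depth $h$. If $N/\nu\ge\beta^{-h}$, all nodes of depth less than $h$ are split. Fix a grid hyperplane, orthogonal to the $j$th axis say, and call a node cut if the hyperplane meets its interior. If a cut node is split along $j$, at most one child is cut, and that child holds at most a fraction $1-\beta$ of its splitting points. So the expected fraction of splitting points in cut nodes of depth $h$ is at most $(1-\beta\pi/K)^h$.

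By the Vapnik--Chervonenkis inequality \cite[Ch.~12--13]{DGL}, the expected supremum over rectangles of the difference between empirical and true probability is at most a number $v(K,N)$ that tends to zero as $N\to\infty$. The expected probability of the leaves cut by some grid hyperplane is therefore at most
\[
n_0\big((1-\beta\pi/K)^h+2^hv(K,N)\big).
\]
This is at most $\zeta^2$ if we choose first $h$ and then $N_0$ large.

The function that equals $\tilde F$ on the uncut leaves and zero elsewhere is almost surely constant on each leaf. Among such functions $\bar F$ is closest to $F_J$. So \eqref{eq:grid} gives $\|F_J-\bar F\|\le4\zeta$. Taking also $N_0\ge2/(\beta\zeta^2)$ gives $\|\mathcal T-F_J\|\le5\zeta$.

\paragraph{The out-of-bag risk.}
Let $\tilde R$ be defined like $\hat R(J)$, with $F_J(\cdot\mid\bb X_i^J)$ in place of $\hat F_i$. By Hoeffding's inequality, $|\tilde R-R(J)|\le\zeta$ outside an event of probability $2e^{-2n\zeta^2}$.

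Let $V_b\in[0,1]$ be the average, over the out-of-bag observations of tree $b$, of the $L^2[0,1]$ distance between the prediction of that tree and $F_J$. The trees together use $2NB$ observations counted with multiplicity, so at most $4N$ observations are used by more than half of the trees. Applying the triangle inequality to the other observations gives
\[
|\hat R(J)-\tilde R|\le\frac2n\sum_i\big|\hat F_i-F_J(\cdot\mid\bb X_i^J)\big|\le\frac{8N}n+\frac4B\sum_bV_b .
\]

Given the data, the $V_b$ are independent with a common mean $\bar V$. This mean is a $U$-statistic of order $2N+1$ with kernel in $[0,1]$, and $\EE\bar V\le5\zeta$ by the bound for one tree. Hoeffding's inequalities for $U$-statistics and for sums \cite{Hoeffding} give
\[
\PP(\bar V>6\zeta)\le e^{-2\lfloor n/(2N+1)\rfloor\zeta^2},\qquad\PP\Big(\frac1B\sum_bV_b>\bar V+\zeta\Big)\le e^{-2B\zeta^2}.
\]
If $N_0\ge8/\zeta$, then $|\hat R(J)-R(J)|\le30\zeta$ outside these three events. Taking $\zeta=\min(\eta,1)/30$ proves Lemma \ref{lem:oob}. \qed

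\end{document}
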